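# Limits to the collapse depth of a deep-layered machine

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deep-layered machine of width $k$ with uniformly random Boolean gates forgets its input at a depth of order $2^k$. We ask how far other gate distributions can postpone this, when the layers are independent and their distributions are fixed in advance. If the gates in a layer are independent and identically distributed (i.i.d.), one bit can survive forever, but under every distribution the rest is lost by expected depth $O(2^k)$. If the gates come in i.i.d. blocks of fixed size $b$, then $b$ bits can survive forever. The rest is lost by depth $2^{k+o(k)}$ when the gates within a block are independent. When they are correlated it can last exponentially longer: $6^{k/2-1}$ layers for pairs of gates. For large blocks the best growth rate per gate approaches 4, so the collapse depth can be nearly squared, but no more.

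---

Once a layer sends two inputs to the same state, no later layer can tell them apart. A deep random network of finite width therefore tends to forget its input, which limits the functions it can produce. Here we find how long this forgetting can be delayed by the choice of gates. The answer turns on whether the gates in a layer are independent.

Fink [1] solved the machine whose gates are uniformly random functions of the $k$ outputs below them, and found that it collapses at a depth of order $\ell=2^k$. Each of its layers is a uniformly random map on $\ell$ states, and compositions of such maps become constant after $(2+o(1))\ell$ steps on average [2, 3]. Extensions to nonuniform maps [4, 5] still assume that different states have i.i.d. images, which fails for threshold gates and most others. Particular gates have been studied at infinite width [6] and at finite width [7]. For general dependent maps, Grimmett and Holmes study how many states survive forever [8]. For the time taken with arbitrary i.i.d. gates, the best bound we know of is a counting argument, given below, which has $3^k$ in place of $2^k$.

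We keep the architecture of [1] and free the distribution. A layer consists of $d=k/b$ i.i.d. blocks of $b$ gates, and each gate is a Boolean function of all $k$ outputs of the layer below. Layers are independent. The law of a block may depend on $k$ and on the depth, but not on the gates actually drawn. A *state* is the $k$-bit output of a layer. Let $R_n$ be the number of states reached after $n$ layers, which is the number of classes of inputs that can still be distinguished.

A machine can keep $q=2^b$ classes forever, since every block may copy the first block of the layer below. So we define the collapse depth $T$ as the first $n$ with $R_n\le q$. We prove three results, in which the supremum is over all the allowed laws.

*For i.i.d. gates ($b=1$), there is an absolute constant $C$ such that*
$$
(2-o(1))\,2^k\;\le\;\sup \mathbb E\,T\;\le\;C\,2^k. \tag{1}
$$

*For fixed $b$, if the gates within a block are independent, each with its own law, then*
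$$
\sup \mathbb E\,T=2^{k+o(k)}. \tag{2}
$$

*If the gates within a block may be correlated, and $d\ge2$, then*
$$
\left(\frac{q(q+2)}4\right)^{d-1}\le\;\sup \mathbb E\,T\;\le\;2(k+1)\left(\frac{q(q+1)}2\right)^{d}. \tag{3}
$$

Uniform gates give $(1+o(1))2^k$ in (1). So they are not the slowest to collapse, but other i.i.d. gates beat them by only a constant factor. Correlating gates just in pairs beats them exponentially (Table I).

| Block size $b$ | 1 | 2 | 3 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Independent gates | 2 | 2 | 2 | 2 | 2 | 2 |
| Correlated, at least | 2 | 2.44 | 2.71 | 2.91 | 3.36 | 4 |
| Correlated, at most | 2 | 3.17 | 3.31 | 3.42 | 3.67 | 4 |

**Table I. Growth of the collapse depth.** The entries give or bound $(\sup\mathbb E\,T)^{1/k}$ as $k\to\infty$ at fixed $b$.

## Exact lifetimes

The values of one gate $f$ on a tuple of states form a *column*. For the gate in question, write $p_x=P(f(x)=1)$, and call $a_{xy}=P(f(x)=f(y))$ the *agreement* of $x$ and $y$. We will often use
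$$
a_{xy}+a_{xz}+a_{yz}\ge1,\qquad |p_x+p_y-1|\le a_{xy},\qquad |p_x-p_y|\le 1-a_{xy}. \tag{4}
$$

We begin with three states and $b=1$. By (4), some pair merges in the next layer with probability at least $3^{-k}$. A single layer can do essentially this well: let each gate be the indicator of one of the three states, chosen uniformly. Then a merger has probability $3^{1-k}$. So a proof of (1) has to follow the states through several layers.

Counting does give the upper bound in (3). Suppose that, in every layer, any $r+1$ states include a pair that merges with probability at least $1/B$. From $R>r$ states we can greedily pick $\lceil (R-r)/2\rceil$ disjoint pairs of this kind. So the mean of $(R_n-r)^+$ shrinks by a factor $1-1/(2B)$ or better per layer, and $P(R_n>r)\le \ell e^{-n/2B}$. Summing over $n$, for $k\ge2$,
$$
\mathbb E\,\min\{n:R_n\le r\}\le 2(k+1)B. \tag{5}
$$
A block has only $q$ values, so it always agrees on two of any $q+1$ states. We can therefore take $r=q$ and $B=\binom{q+1}2^{d}$.

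For the lower bound in (3), regard a state as a word of $d$ symbols from an alphabet of size $q$. Call half of the symbols *reserved* and the other half *free*. We color the states with $q+1$ colors.

- Each of the $q/2$ constant words on a reserved symbol has its own *resting* color.
- Any other word is colored by its first symbol if that is free, and by $*$ if it is reserved. These are the $q/2+1$ *moving* colors.

To draw a block, pick a uniform reserved symbol $s$. Then pick a uniform bijection from the moving colors to the free symbols together with $s$. The block applies this bijection to words with a moving color, and returns the repeated symbol on resting words.

A layer then depends only on the color of its input, and it fixes the resting words. It sends the moving colors to words with distinct first symbols, exactly one of which is reserved. So all $q+1$ colors are present again, unless a moving color lands on a resting word and merges with it. There are $D=(q/2+1)(q/2)$ disjoint ways for this to happen, each of probability $D^{-d}$. Hence $T$ is geometric with mean $D^{d-1}$, which proves (3).

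The lower bound in (1) uses a single resting word. Let $f(0^k)=0$, and let all other entries of the truth table be independent, each equal to 1 with probability $\frac12+k^{-3/4}$. A nonzero state lands on $0^k$ with probability $(\frac12-k^{-3/4})^k=o(1/\ell)$. Two nonzero states merge with probability $(\frac12+2k^{-3/2})^k=(1+o(1))/\ell$.

Now follow $0^k$ and a fixed number $M$ of other states. Losing two at once has probability $o(1/\ell)$ per layer, so
$$
\mathbb E\,T\ge(1-o(1))\sum_{j=2}^M \ell\Big/\binom j2=(2-2/M-o(1))\,\ell .
$$
Letting $M$ grow gives the bound. In the uniform machine the last merger, with mean waiting time $\ell$, comes after $T$. This leaves $(1+o(1))\ell$ of the total found in [2, 3].

The lower bound in (2) comes from uniform gates, which merge two of $q+1$ given states with probability at most $\binom{q+1}2/\ell$ per layer. It remains to prove the upper bounds in (1) and (2).

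## Many classes

In this section $b=1$. We show that $2\ell$ layers leave a bounded number of classes. We take $k$ large, since (5) covers bounded $k$, and all estimates are uniform in the gate laws. Let $L$ be an even integer within 2 of $1.9^k$, and let $m_0=3000$.

*If $m_0\le m\le k^2$, then in any $L$ consecutive layers a set of $m$ states shrinks by at least $m^2L/(8\ell)$ on average.*

Let $Q$ be the probability of at least one merger in these layers. We may assume that $Q<m^2L/\ell$, since otherwise we are done. Label the states $1,\dots,m$, and keep following all the labels after mergers. At each time let $\sigma_i=\pm1$ be the value of a gate of the next layer on state $i$, and put $K_{ij}=\mathbb E\,\sigma_i\sigma_j$. The pair $i,j$ merges next with probability $(1+K_{ij})^k/\ell$.

Call a time *calm* if there has been no merger yet and every $K_{ij}\le\delta=1/200$. The expected number of times that are not calm is at most
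$$
QL+Q\ell(1+\delta)^{-k}\le\epsilon L,
$$
where $\epsilon$ is exponentially small in $k$.

The number of states lost in a layer is at least the number of merged pairs minus the number of merged triples. At a calm time, a gate agrees on three states with probability at most $(1+3\delta)/4$, so the triples contribute $o(1/\ell)$. Put
$$
h_{ij}=\min\{(1+K_{ij})^k,\,1+k\}.
$$
This lies in $[0,1+k]$ and is at least $1+kK_{ij}$. Adding back the rare times that are not calm, the expected total loss is at least
$$
\frac1\ell\Big(\sum_{t<L}\sum_{i<j}\mathbb E\,h_{ij}(t)-o(L)\Big). \tag{6}
$$

Call a pair *good* if each of its four possible columns has probability at least $0.7/4$. This holds when $|\mathbb E\sigma_i|$, $|\mathbb E\sigma_j|$ and $|K_{ij}|$ are all at most $0.1$. At a calm time most pairs are good, by a Plotkin-type argument [9]. Let $\phi=\pm1$ be any function of the gate, and suppose that $n$ states have $\mathbb E\,\phi\sigma_j>0.1$. Summing over them,
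$$
(0.1\,n)^2\le\mathbb E\Big(\sum\sigma_j\Big)^2\le n+\delta n^2,
$$
so $n\le200$. Taking $\phi=1$, $\phi=-1$ and $\phi=-\sigma_i$ shows that at most $500m$ pairs are not good.

The column law of a good pair is a mixture that gives weight $0.7$ to the uniform law. With probability $0.7^k$ all $k$ columns come from this component, and the pair is replaced by two independent uniform states. We then call it *refreshed*. This is Nummelin's splitting [10], applied to each pair separately.

A pair is good but not yet refreshed for at most $0.7^{-k}$ steps on average, which is exponentially smaller than $L$. A pair that is still unrefreshed at time $L/2$ has spent every step either in this condition or not good. Summing over pairs, the expected number still unrefreshed at time $L/2$ is at most $500m+o(1)$.

After a refresh, the product $\sigma_i\sigma_j$ at any later time has the form $\psi(x)\psi(y)$. Here $x$ and $y$ are independent and uniform, and the random function $\psi$ is independent of both. Its mean is a mean of squares, and so is nonnegative. Therefore $\mathbb E\,h_{ij}(t)$ is at least the probability that the pair has been refreshed by time $t$. Keeping only $t\ge L/2$ in (6) gives a loss of at least
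$$
\frac{L}{2\ell}\left(\binom m2-500m-o(1)\right)\ge\frac{m^2L}{8\ell},
$$
as claimed.

When $m>k^2$, we split off groups of $k^2$ states and get a loss of at least $mk^2L/(16\ell)$. So for every $m$ the loss is at least $L\varphi(m-m_0)/(16\ell)$. Here $\varphi(y)$ is the convex function equal to $0$ for $y\le0$, to $y^2/2$ up to $y=k^2$, and to $k^2y-k^4/2$ beyond.

By Jensen's inequality, while $y=\mathbb E R_n-m_0$ is positive it falls by at least $y\min(y,k^2)L/(32\ell)$ every $L$ layers. It therefore drops below $k^2$ within $32\ell/k+L$ layers. From then on, $1/y$ grows by at least $L/(32\ell)$ every $L$ layers. Hence
$$
\mathbb E\,R_{2\ell}\le m_0+32. \tag{7}
$$

## Few classes

With few states left, most pairs need not be good, and we need a different reason for them to merge. A stretch of layers with at most $r$ outputs colors its inputs with $r$ colors, and inputs of the same color merge. We show that some pairs cannot be kept apart by any such coloring.

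*Let a random pair of states have independent columns, each with $P(01)=P(10)$ and $P(00)+P(11)\ge\alpha$. Then every $r$-coloring of the states gives the two the same color with probability at least*
$$
\eta(r,\alpha)=3^{-2h-r},\qquad h=\lceil r/\alpha\rceil .
$$

We use Lovász's theorem [11]: if the $h$-element subsets of a set of size $2h+r$ are colored with at most $r+1$ colors, then two disjoint subsets have the same color. Its use to constrain colorings of the Boolean cube goes back to Dinur, Regev and Smyth [12].

For each column, choose a bit $\omega$ with $P(\omega\omega)\ge\alpha/2$, and draw one token, independently of the other columns:

- each of the numbers $1,\dots,2h+r$ has probability $P(01)/h$;
- the token "always" has probability $P(\bar\omega\bar\omega)$;
- the token "never" has the remaining probability, $P(\omega\omega)-rP(01)/h\ge0$.

For each $h$-element set $A$, let the state $x_A$ have bit $\bar\omega$ in that column if the token lies in $A$ or is "always", and bit $\omega$ otherwise. For disjoint $A$ and $A'$, the pair $(x_A,x_{A'})$ has exactly the given law. There are at most $3^{2h+r}$ such pairs, and by Lovász's theorem one of them always has a single color. This proves the statement.

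Now fix a stretch of $N$ layers and an $r$-coloring of the states at its top. For an $m$-tuple $S$ of states at time $t$, let $V_t(S)$ be the probability that two of its members end with the same color. Let $v_t=\min_S V_t(S)$. Since $V_t(S)$ is the mean of $V_{t+1}$ over the successors of $S$, we have $v_t\ge v_{t+1}$. The layers above any time pull the coloring back to that time, so bounds that hold for every coloring apply to $V_t$.

Our aim is always to show that $v_0\ge\eta/2$, for every stretch and every coloring. To see why this suffices, suppose that any $N'$ consecutive layers have at most $r$ outputs with probability at least $1/2$. Then any $m$ states suffer a merger within $N+N'$ layers with probability at least $\eta/4$. We first wait until at most $r$ states remain, and then need at most $r$ mergers. So
$$
\mathbb E\,\min\{n:R_n<m\}\le 2N'+4r(N+N')/\eta . \tag{8}
$$

Suppose for a contradiction that $v_0<\eta/2$, so that every $v_t<\eta/2$. Take a pair $x,y$ in $S$ such that, for every gate of the next layer,
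$$
a_{xy}\ge\alpha\quad\text{and}\quad|p_x-p_y|\le1-Z .
$$
In the column law of this pair, reduce the larger of $P(01)$ and $P(10)$ to the smaller. This removes mass $|p_x-p_y|$, and leaves a symmetric component of weight at least $Z$ and agreement at least $\alpha$. With probability at least $Z^k$, all $k$ columns come from this component. Then $V_{t+1}$ has mean at least $\eta=\eta(r,\alpha)$, and otherwise it is at least $v_{t+1}$. Thus
$$
V_t(S)\ge v_{t+1}+Z^k\eta/2. \tag{9}
$$
If every $m$-tuple contains such a pair at every time, then $N\ge Z^{-k}$ gives the contradiction.

We can now prove (2). Fix $0<\varepsilon<1/4$ and let $m=q+1$. For each of the $b$ gates in a block, we assign a bit to each of the $m$ states. Draw the gate $f$, and independently draw $\xi$ uniformly from $[0,\varepsilon]$. State $x$ gets 1 if $p_x>\frac12+\xi$, gets 0 if $p_x<\frac12-\xi$, and gets $f(x)$ otherwise.

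Two states with the same bit have $|p_x-p_y|\le\frac12+\varepsilon$. Also, they can get the same bit in only three ways:

- $f(x)=f(y)$;
- $\xi$ lies between $|p_x-\frac12|$ and $|p_y-\frac12|$;
- $2\xi<|p_x+p_y-1|$.

By (4), these have total probability at most $3a_{xy}/\varepsilon$. So there is an assignment in which all pairs with the same bit have agreement at least $\alpha=\varepsilon/(3m^2)$.

Since $m>2^b$, two states get the same bit for all $b$ gates. The gates are independent, so (9) applies to this pair with $Z=\frac12-\varepsilon$.

To find $N'$, note that by convexity any $r+1\ge q$ states include a pair on which a block agrees with probability at least $1/q-1/r$. For a large enough constant $r=r(b,\varepsilon)$, we can therefore take $B=Z^{-k}$ in (5). Markov's inequality gives $N'=O(kZ^{-k})$. Then (8) gives $\mathbb E\,T\le C(b,\varepsilon)\,k\,(\frac12-\varepsilon)^{-k}$, which proves (2).

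Return to $b=1$. Any four states include a pair with $|p_x-p_y|\le\frac12$ and $a_{xy}\ge0.1$. If three of the four values of $p$ lie on the same side of $\frac12$, this follows from (4). Otherwise there are two on each side. If both of these pairs have agreement below $0.1$, then (4) puts all four values in $[0.4,0.6]$, and any three of the states contain the required pair.

So (9) holds with $m=4$ and $Z=\frac12$. By (7), we can take $N'=2\ell$ and $r=2(m_0+32)$. Then (8) shows that at most three classes remain after an expected $O(\ell)$ layers.

## The third class

To finish the proof of (1), we can now take $m=r=3$ and $N'=O(\ell)$. Let $N=\ell+k$. We fix a small absolute constant $\alpha_0$, set $\eta=\eta(3,\alpha_0)$, and then take $k$ large. As before, we suppose that $v_0<\eta/2$ and seek a contradiction.

The difficulty is a triple in which one state is heading for a constant word and the other two are heading for nearly complementary words. We show that such a triple soon reaches a form to which (9) applies with room to spare, or to which another obstruction does.

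Define the *slack* of a triple by
$$
\kappa=\max\{\tfrac12-|p_x-p_y| : a_{xy}\ge\alpha_0\},
$$
so that (9) holds with $Z=\frac12+\kappa$.

Let $u$ be a uniform state, $\bar u$ its complement, and $\omega$ a bit. Let $\nu_G$ be the column law of $(0^k,u,1^k)$, and let $\nu_M$ be that of $(u,\bar u,\omega^k)$. Consider a triple whose next column has law $\nu$, and allow any ordering $(x,y,z)$ of its members.

- It is *graded within $\gamma$* if $\nu\ge(1-\gamma)\nu_G$.
- It is *mirrored within $\gamma$* if $\nu\ge(1-\gamma)\nu_M$ for some $\omega$. Its *defect* is then $a_{xy}$.

*If $0\le s\le1/60$ and $\kappa\le s$, then the triple is graded within $6s$, or it is mirrored within $2s+2\alpha$ with some defect $\alpha<\alpha_0$.*

First suppose that the three values of $p$ are pairwise at least $\frac12-s$ apart, with $p_x\le p_y\le p_z$. Then $p_x$ and $1-p_z$ are at most $2s$. So the columns $001$ and $011$ each have probability at least $\frac12-3s$, and the triple is graded.

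Otherwise some pair has $|p_x-p_y|<\frac12-s$, and so has $\alpha=a_{xy}<\alpha_0$. No second pair has agreement below $\alpha_0$, since (4) would then give the third pair slack above $\frac12-2\alpha_0$. Hence $p_z$ is at least $\frac12-s$ away from both $p_x$ and $p_y$, and it cannot lie between them. Say it lies below both; the other case is the same with the bits complemented. Then the columns $100$ and $010$ each have probability at least $\frac12-s-\alpha$, and the triple is mirrored.

The main step shows that a mirrored triple with a small defect gains much more than (9) would give. Fix $t_0\le N-k$. Put $t_1=t_0+k$ and $U_t=V_t-v_{t_1}$, which is nonnegative for $t\le t_1$.

*Let $S$ be mirrored within $11\sqrt\alpha$ at time $t$, with defect $1/k\le\alpha<\alpha_0$. If $t+\log_2(1/\alpha)\le t_1$, then*
$$
U_t(S)\ge\exp(k\alpha^{1/4})/\ell . \tag{10}
$$

We use downward induction on $t$, the statement being vacuous for $t>t_1-2$. Put
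$$
\gamma=11\alpha^{1/2},\qquad\theta=\alpha^{1/3},\qquad s=\alpha^{1/6},\qquad\beta=\exp(-k\alpha^{1/4}).
$$
The numerical comparisons below follow from comparing powers of $\alpha<\alpha_0$, together with $k\alpha^{1/4}\ge k^{3/4}$.

Let $\mathcal E$ be the set of triples with $U_{t+1}\ge1/(\ell\beta^2)$. If (10) fails, the successor of $S$ lies in $\mathcal E$ with probability less than $\beta$. We first show that $\mathcal E$ contains three kinds of triple.

(i) It contains those with slack above $s$. For these, (9) gives $U_{t+1}\ge\eta e^{sk}/(2\ell)$, and $s\ge3\alpha^{1/4}$.

(ii) It contains those that are mirrored within $2s+2\alpha'$, with defect $\theta/20\le\alpha'<\alpha_0$. Indeed $2s+2\alpha'\le11\sqrt{\alpha'}$ and $\alpha'\ge2\alpha$, so the induction hypothesis applies, and $(\alpha')^{1/4}\ge2\alpha^{1/4}$.

(iii) It contains either all triples graded within $6s$ or all triples mirrored within $6s$. To see this, take any 3-coloring. If $(0^k,u,1^k)$ and $(0^k,\bar u,1^k)$ both get three different colors, then $u$ and $\bar u$ get the same color. So $V_{t+2}$ has mean at least $1/3$ under $\nu_G^{\otimes k}$, or else under $\nu_M^{\otimes k}$ for both values of $\omega$. Triples of the corresponding type have $U_{t+1}\ge(1-6s)^k/6\ge1/(\ell\beta^2)$.

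By the classification, one of two cases holds at time $t+1$. Either every triple outside $\mathcal E$ is graded within $6s$, or every triple outside $\mathcal E$ is mirrored within $6s$ with defect below $\theta/20$.

Next we raise the defect of $S$ by a change of measure. Let $\nu$ be its column law, and let $\nu_D$ be $\nu$ conditioned on the first two bits agreeing. Then $\nu\ge(1-\gamma)\nu_M+\alpha\nu_D$. Draw a triple $(x',y',z')$ with independent columns from
$$
\bar\nu=(1-\theta)\nu_M+\theta\nu_D .
$$
By the Chernoff bound, more than $2\theta k$ columns come from $\nu_D$ with probability at most $e^{-\theta k/3}$. Comparing likelihoods on the remaining outcomes,
$$
P\big((x',y',z')\in\mathcal E\big)\le\beta(1-\gamma)^{-k}\alpha^{-2\theta k}+e^{-\theta k/3}\le\theta/100 .
$$

Let $X$ be the set of states $u$ with $(u,\bar u,\omega^k)\in\mathcal E$. Its uniform measure is at most $\beta(1-\gamma)^{-k}$. The laws of $x'$ and $y'$ are each at most $(1+\theta)^k$ times the uniform law, so each lies in $X$ with probability at most $\theta/100$. Thus, except with probability $3\theta/100$, none of
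$$
(x',y',z'),\qquad(x',\bar x',\omega^k),\qquad(y',\bar y',\omega^k)
$$
lies in $\mathcal E$.

We use this to separate $x'$ from $y'$ with only two colors. Call a state at time $t+1$ *low*, *middle* or *high* according as $p<\frac14$, $\frac14\le p\le\frac34$ or $p>\frac34$. A graded triple has one state at each level. A mirrored triple has exactly two middle states, namely its mirrored pair. Outside the exceptional event there are three possibilities, and which one holds does not depend on $(x',y',z')$.

- **The triples are graded.** Then $x'$, $y'$ and $\omega^k$ are at three different levels. The two levels other than that of $\omega^k$ separate $x'$ from $y'$.
- **They are mirrored, and $\omega^k$ is not middle.** Then $x'$ and $y'$ are both middle, so $a_{x'y'}<\theta/20$. A random gate of the next layer separates them, except with probability $\theta/20$.
- **They are mirrored, and $\omega^k$ is middle.** If $x'$ and $y'$ were both middle, all three agreements among $x'$, $y'$ and $\omega^k$ would be below $\theta/20$, contrary to (4). At least one of them is middle, so being middle separates them.

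In each case some function $g$ from states to $\pm1$ has
$$
P\big(g(x')=g(y')\big)\le 3\theta/100+\theta/20<\theta/2 .
$$

But this is impossible. The bits of $x'$ and $y'$ have a common mean $p$, with $|p-\frac12|\le\theta/2$. Their correlation in each column is
$$
\rho=1-\frac{1-\theta}{2p(1-p)},\qquad -\frac{1-\theta}{1+\theta}\le\rho<0 .
$$
Expanding in the $p$-biased Fourier basis [13],
$$
\mathbb E\,g(x')g(y')=\sum_A\hat g(A)^2\rho^{|A|}\ge\rho .
$$
So $P(g(x')=g(y'))\ge(1+\rho)/2\ge\theta/2$. This contradiction proves (10).

Finally, take any triple $S$ at time $t_0$. If its slack is nonnegative, (9) gives $V_{t_0}(S)\ge v_{t_0+1}+\eta/(2\ell)$. If its slack is negative, apply the classification with $s=0$. An exactly graded triple has slack zero, so $S$ is mirrored within $2\alpha$, where $\alpha<\alpha_0$ is its defect.

If $\alpha<1/k$, then $x$ and $z$ both land on $\omega^k$ with probability at least $(1-2/k)^k/\ell\ge1/(9\ell)$, which gives the same bound. If $\alpha\ge1/k$, then (10) gives $V_{t_0}(S)\ge v_{t_0+k}+k/\ell$. Hence
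$$
v_{t_0}\ge\min\left\{v_{t_0+1}+\frac{\eta}{2\ell},\;v_{t_0+k}+\frac{k\eta}{2\ell}\right\}
$$
for all $t_0\le N-k$. Iterating, $v_0\ge(N-k)\eta/(2\ell)=\eta/2$, contrary to our assumption. Equation (8) now gives $\mathbb E\,T=O(\ell)$, which completes the proof of (1).

## Discussion

The depth scale $2^k$ found in [1] cannot be raised by more than a constant factor with any i.i.d. gates. This includes threshold gates with arbitrary weight and bias distributions, even when these change from layer to layer. Beyond depth $T$ there is a single function $G$ of the inputs such that every later gate computes $G$, not $G$, true or false. Collapse onto the constants alone is not universal. Gates with $f(\bar x)=\overline{f(x)}$, such as the sign gates of [6], keep complementary inputs apart forever.

The spectrum in [1] also has a general counterpart. Fix one law for i.i.d. gates, and consider the Markov chain on the $2^\ell$ output functions $F$. Adding a layer $\Phi$ at the bottom replaces the observable $\prod_{x\in S}F(x)$ by $\prod_{x\in\Phi(S)}F(x)$. So the transition matrix is block triangular in $|S|$. By (1) and Markov's inequality, every stretch of $\lceil2C\ell\rceil$ layers leaves at most two classes with probability at least $1/2$. Hence all but at most $1+\ell+\binom\ell2$ eigenvalues have modulus at most $e^{-c/\ell}$, for an absolute constant $c>0$.

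It is tempting to attribute the scale $2^k$ to the number of states, as in the birthday problem. Equations (2) and (3) show that this is not the whole explanation. Both kinds of machine have $2^k$ states and can hold the same $b$ bits forever. Yet for $b\ge2$, correlations within a block let one further class last exponentially longer. Such correlations must be designed, but they need no knowledge of the gates drawn in other blocks or layers.

Two gaps remain. Our constant $C$ is very large, and we conjecture that the lower bound in (1) is asymptotically exact. For correlated blocks with $b\ge2$, we have determined the growth rate per block only to within a factor of two. The first open case is $b=2$, where it lies between 6 and 10.

## References

[1] T. Fink, Exact distribution of the output of a deep-layered machine, arXiv:2606.11965 (2026).

[2] J. F. C. Kingman, On the genealogy of large populations, J. Appl. Probab. **19A**, 27 (1982).

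[3] A. Dalal and E. Schmutz, Compositions of random functions on a finite set, Electron. J. Combin. **9**, R26 (2002).

[4] I. Adler, H.-S. Ahn, R. M. Karp and S. M. Ross, Coalescing times for IID random variables with applications to population biology, Random Struct. Algorithms **23**, 155 (2003).

[5] J. K. McSweeney and B. G. Pittel, Expected coalescence time for a nonuniform allocation process, arXiv:0809.4233 (2008).

[6] A. Mozeika, B. Li and D. Saad, Space of functions computed by deep-layered machines, Phys. Rev. Lett. **125**, 168301 (2020).

[7] J. Machta, S. DeDeo, S. Mertens and C. Moore, Parallel complexity of random Boolean circuits, arXiv:1102.3310 (2011).

[8] G. R. Grimmett and M. Holmes, Coalescence in Markov chains, arXiv:2510.13572 (2025).

[9] M. Plotkin, Binary codes with specified minimum distance, IRE Trans. Inf. Theory **6**, 445 (1960).

[10] E. Nummelin, A splitting technique for Harris recurrent Markov chains, Z. Wahrsch. Verw. Gebiete **43**, 309 (1978).

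[11] L. Lovász, Kneser's conjecture, chromatic number, and homotopy, J. Combin. Theory A **25**, 319 (1978).

[12] I. Dinur, O. Regev and C. Smyth, The hardness of 3-uniform hypergraph coloring, Combinatorica **25**, 519 (2005).

[13] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge University Press, 2014).
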